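# Quantum medoids and kernel sums below the cost of parallel amplitude estimation

Claude

*Autonomous unpublished manuscript*

The centre update of $k$-medoids searches for a point whose average distance to the other points is smallest. Li et al. [Phys. Rev. A **107**, 022421 (2023)] perform this search by parallel amplitude estimation, using $\widetilde O(\sqrt N/\epsilon)$ distance evaluations for $N$ points, distances in $[0,1]$ and additive error $\epsilon$. We show that the factor $1/\epsilon$ can be avoided for every distance of negative type, including the Manhattan, Euclidean and Hamming distances. With a distance oracle, the quantum query complexity is $\widetilde\Theta(\sqrt N\epsilon^{-2/3})$ for $N^{-3/8}\le\epsilon\le1/20$. Estimating all $N$ averages takes $\widetilde\Theta(N\min\{N,\epsilon^{-2/3}\})$ queries for every $\epsilon\le1/20$. The lower bounds already hold for Euclidean data of unrestricted dimension. The running time also improves, to $\widetilde O(\sqrt N\epsilon^{-6/7}+\epsilon^{-16/7})$, given unit-cost distances and a QRAM that can read quantum registers. Both algorithms come from a subroutine for weighted sums of an arbitrary bounded positive semidefinite kernel.

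## I. INTRODUCTION

Many quantum machine learning algorithms estimate one average for each data point, coherently, and then search among the results. Amplitude estimation [1] computes an average to error $\epsilon$ with $O(1/\epsilon)$ queries, and for a single average this is optimal [2].

Clustering is a basic example. The medoid of a cluster is the member with the smallest average distance to the others. Aïmeur, Brassard and Gambs (ABG) find it with $O(N^{3/2})$ distance queries [3]. Li et al. [4] allow an error $\epsilon$ and use parallel amplitude estimation to reach $\widetilde O(\sqrt N/\epsilon)$ evaluations of the Manhattan distance. They suggest the same method for the Euclidean, Hamming and Chebyshev distances, and for density estimation and classification.

This method treats the averages as unrelated, although they all come from one geometric configuration. We ask how much the geometry can save.

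**Result.** After a preprocessing stage whose cost is only polylogarithmic in $N$, each average costs polynomially less than $1/\epsilon$. Throughout, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log(N/\epsilon)$. Time bounds count an oracle call as one step and assume a QRAM that can read quantum registers (Sec. II A). Query bounds need neither convention.

**Theorem 1.** Let $K$ be a real positive semidefinite $N\times N$ matrix with $K_{ii}\le1$, and let $\omega\in[-1,1]^N$. Suppose oracles return their entries. Put
$$f(i)=\frac1N\sum_{j=1}^N\omega_jK_{ij}.$$
A quantum preprocessing stage produces, with probability at least $0.99$, a classical table with the following property. For every $i$, also in superposition, a circuit using the table outputs $f(i)\pm\epsilon$ with probability at least $1-N^{-2}$. Either of the following costs can be achieved:

(a) $\widetilde O(\epsilon^{-2})$ queries for preprocessing and $\widetilde O(\epsilon^{-2/3})$ queries per call;

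(b) time $\widetilde O(\epsilon^{-16/7})$ for preprocessing and time $\widetilde O(\epsilon^{-6/7})$ per call.

No assumption is made on rank, dimension or smoothness. Kernel density estimates and kernel classifiers have the form $f$.

Call a point an *$\epsilon$-medoid* if its average distance is within $\epsilon$ of the minimum, and put $r_\epsilon=\min\{N,\epsilon^{-2/3}\}$.

**Theorem 2.** Given an oracle for a distance of negative type with values in $[0,1]$, an $\epsilon$-medoid can be found with bounded error using $\widetilde O(\sqrt N\epsilon^{-2/3}+\epsilon^{-2})$ queries. It can also be found in time $\widetilde O(\sqrt N\epsilon^{-6/7}+\epsilon^{-16/7})$. All $N$ average distances can be estimated to error $\epsilon$ with $\widetilde O(Nr_\epsilon)$ queries.

**Theorem 3.** Let $\epsilon\le1/20$. A bounded-error quantum algorithm that sees the data only through a distance oracle needs $\widetilde\Omega(\sqrt N\,r_\epsilon)$ queries to find an $\epsilon$-medoid. It needs $\widetilde\Omega(Nr_\epsilon)$ queries to estimate all averages to error $\epsilon$. This holds for each of the Euclidean, Manhattan and rescaled Hamming distances, with diameter at most 1 and unrestricted dimension.

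Thus the all-averages problem is settled for every $\epsilon\le1/20$, and the medoid problem for $N^{-3/8}\le\epsilon\le1/20$. Moreover, no preprocessing of cost $\mathrm{poly}(1/\epsilon,\log N)$ can lower the exponent $2/3$ in Theorem 1.

TABLE I. Finding an $\epsilon$-medoid when distances lie in $[0,1]$ and have unit cost.

| algorithm | distance | complexity |
|---|---|---|
| ABG [3], exact | arbitrary | $O(N^{3/2})$ queries |
| Li et al. [4] | Manhattan | $\widetilde O(\sqrt N/\epsilon)$ time |
| Brassard et al. [5] | arbitrary | $O(\sqrt N\log N/\epsilon)$ queries |
| Bae [6] | arbitrary | $O(\sqrt N/\epsilon)$ queries |
| Theorem 2 | negative type | $\widetilde O(\sqrt N\epsilon^{-2/3}+\epsilon^{-2})$ queries |
| Theorem 2 | negative type | $\widetilde O(\sqrt N\epsilon^{-6/7}+\epsilon^{-16/7})$ time |
| Theorem 3 | Euclidean, Manhattan, Hamming | $\widetilde\Omega(\sqrt N\,r_\epsilon)$ queries |

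**Related work.** Brassard et al. [5] combined mean estimation with minimum finding and asked whether particular kinds of data allow better results. Bae [6] recently obtained the tight bound $\Theta(\sqrt N/\epsilon)$ for selecting among arbitrary bounded expectations. Gil-Fuster et al. [7] proved that $1/\epsilon$ is optimal for kernel inference when kernel values are available only as amplitudes. Our oracles return them as numbers. Classical discrepancy methods for high-dimensional kernel sums reach a $1/\epsilon$ dependence [8, 9].

Several of our ingredients are known. Subtracting a learned approximation before quantum mean estimation is the method of Novak and Heinrich for smooth integrands [10]. Kernel control variates appear in Ref. [11], and Lemma 4 is a version of the standard Nyström bound [12] that tolerates noise. Stage (3.2) is quantum multilevel Monte Carlo [13]. Lemma 7 is a form of the relation between query weights and the adversary bound studied by Belovs and Yolcu [14].

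Two obstacles remain after these ingredients are assembled. First, evaluating the learned approximation takes more time than it saves. We overcome this by combining a noisy triangular solve with averaging over blocks of points. Second, in Euclidean space the distances between candidate medoids leak information about them, so the usual composition lower bound does not apply. We control this leakage by analytic continuation.

Section II reviews the problem and the existing method. Section III proves Theorems 1 and 2, Sec. IV proves Theorem 3, and Sec. V concludes.

## II. REVIEW OF THE MEDOID PROBLEM AND PARALLEL AMPLITUDE ESTIMATION

### A. Review of the medoid problem

Let $d$ be a symmetric nonnegative function on $[N]\times[N]$ with $d(i,i)=0$. As in Ref. [3], a query maps $|i,j\rangle|b\rangle$ to $|i,j\rangle|b+d(i,j)\rangle$. Write $\bar d(i)=\frac1N\sum_jd(i,j)$.

The distance has *negative type* if, for one and hence every point $a$, the matrix
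$$K_{ij}=\tfrac12\big[d(i,a)+d(j,a)-d(i,j)\big]\tag{1}$$
is positive semidefinite. The Manhattan, Euclidean, squared Euclidean and Hamming distances have this property. Every finite Euclidean metric is also a Manhattan metric, and every Manhattan metric with rational values is a rescaled Hamming metric [15].

Time counts gates, oracle calls and QRAM reads [16]. The memory being read may itself be in superposition. Numbers are kept to polylogarithmically many bits. This suffices because every matrix we invert has condition number $\mathrm{poly}(1/\epsilon,\log N)$, and we suppress rounding errors. A probability is *negligible* if it can be made at most $(\epsilon/N)^C$, for any fixed $C$, by increasing the constants in the algorithm.

Our upper bounds also apply when coordinates are stored in a QRAM, as in Ref. [4], after multiplying by the cost of one distance. Theorem 3 does not apply to that model. For example, with coordinates one can treat the Manhattan distance by sorting a sample along each axis. That shortcut is unavailable for the Euclidean distance or a general kernel.

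### B. Review of the existing algorithm

We use two known results.

**Lemma 1** (Mean estimation [17]). Suppose a quantum circuit outputs a real random variable $Z$ with $\mathbb EZ^2\le\sigma^2$, where $\sigma$ is known. Then $\mathbb EZ$ can be estimated to error $\eta$, with negligible failure probability, by $\widetilde O(1+\sigma/\eta)$ runs of the circuit and its inverse. The time is proportional to the time of these runs, up to logarithmic factors.

**Lemma 2** (Minimum finding [5, 6]). Suppose that, for each $i\in[N]$, a circuit outputs $F(i)\pm\eta$ with probability at least $2/3$. Then $\widetilde O(\sqrt N)$ runs find an index with $F(i)\le\min F+O(\eta)$, with negligible failure probability and the same convention on time.

Applying Lemma 1 to $d(i,j)$ for uniform $j$, and then Lemma 2, gives the cost $\widetilde O(\sqrt N/\epsilon)$.

For general metrics and small $\epsilon\ge1/N$, a standard argument shows that this is optimal. Take $N/2$ points at mutual distance $1/2$ and $N/2$ points at mutual distance 1. Let the cross distances be $1/2$ or $3/4$ according to an arbitrary Boolean matrix. An $\epsilon$-medoid locates a row with $\Theta(\epsilon N)$ fewer ones than the other, balanced, rows. This takes $\Omega(\sqrt N/\epsilon)$ queries by approximate counting [2] and composition [18]. Every finite metric embeds in $\ell_\infty$, so the Chebyshev distance admits no improvement.

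## III. QUANTUM ALGORITHM FOR KERNEL SUMS AND MEDOIDS

We describe one procedure and apply it twice, first to single points and then to blocks of points.

A random *item* $y\sim\pi$ carries a vector $v_y\in\mathbb R^N$ with $\|v_y\|\le1$. For a *target* $u\in\mathbb R^N$ with $\|u\|\le1$, we want $\langle u,\mu\rangle$, where $\mu=\mathbb Ev_y$. The vectors are not given explicitly. A *probe* returns the inner product of two of them. A *draw* prepares or unprepares $\sum_y\sqrt{\pi(y)}|y\rangle$.

### A. Algorithm

Fix an accuracy $\eta<1$ with $1/\eta=\widetilde O(1/\epsilon)$. For a large constant $C$, put
$$\lambda=\eta^{2/3},\qquad R=\lceil C\lambda^{-1}\log(N/\epsilon)\rceil,\qquad m=\lceil C\lambda\eta^{-2}\log(N/\epsilon)\rceil .$$
Sample $R$ independent items, called *landmarks*, and let $V$ be the matrix whose rows are their vectors. Take the Cholesky factorization, with $L$ lower triangular, and define a linear map $b$:
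$$VV^T+I=LL^T,\qquad b(x)=L^{-1}Vx.\tag{2}$$
Since $LL^T\succeq I$, we have $\|L^{-1}\|\le1$ and $L_{tt}\ge1$. Each row of $L$ has norm at most $\sqrt2$. Also $\|b(x)\|\le\|x\|$, because $V^T(VV^T+I)^{-1}V\preceq I$.

The next two lemmas supply the arithmetic and the variance reduction.

**Lemma 3** (Inner products). Let $z,c\in\mathbb R^R$ have norm at most 2. Suppose they are stored in QRAM with a binary tree of partial sums of the $z_t^2$. Then $\langle z,c\rangle$ can be estimated to error $\sigma\le1$ in time $\widetilde O(1/\sigma)$, with negligible failure probability.

*Proof.* The case $z=0$ is trivial. Otherwise, as in Ref. [19], descend the tree to sample $t$ with probability $z_t^2/\|z\|^2$, and output $\|z\|^2c_t/z_t$. The mean is $\langle z,c\rangle$ and the second moment is at most 16. Apply Lemma 1. ∎

**Lemma 4** (Prediction from noisy data). Except with negligible probability over the landmarks, the following holds. Whenever $\|u\|\le1$, $\|\xi\|\le1$ and $Lz=Vu+\xi$, the residual
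$$\rho(y)=\langle u,v_y\rangle-\langle z,b(v_y)\rangle$$
satisfies $|\rho(y)|\le3$ and $\mathbb E_\pi\rho^2\le4\lambda$.

*Proof.* See Appendix A. ∎

**Step 1. Preprocessing.** This step is run once and does not involve $u$.

(1.1) Sample the landmarks, probe $VV^T$, and compute and store $L$.

(1.2) Each coordinate of $V\mu$ is the mean of a probe. Estimate it to error $\eta/\sqrt R$ by Lemma 1. Multiply the resulting vector by $L^{-1}$ to obtain $\hat b$, which satisfies $\|\hat b-b(\mu)\|\le\eta$.

(1.3) Sample a fresh list $Y$ of $m$ items. Store each $y\in Y$ together with $b(v_y)$.

**Step 2. Noisy forward substitution.**

(2.1) Probe the $R$ coordinates of $Vu$.

(2.2) For $t=1,\dots,R$, use Lemma 3 to obtain an estimate $h_t$ of $\sum_{t'<t}L_{tt'}z_{t'}$ with error $R^{-1/2}$. Set
$$z_t=\big[(Vu)_t-h_t\big]/L_{tt},$$
and update the tree of $z$.

**Step 3. Estimation of the residual.**

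(3.1) Put $\sigma_l=2^{-l}\sqrt\lambda$, and let $\ell$ be the first index with $\sigma_\ell\le\eta$. Let $g_l(y)$ be the estimate of $\langle z,b(v_y)\rangle$ given by Lemma 3 at error $\sigma_l$, clipped to $[-2,2]$. For uniform $y\in Y$, define
$$Z_0=\langle u,v_y\rangle-g_0(y),\qquad Z_l=g_{l-1}(y)-g_l(y)\quad(1\le l\le\ell).$$

(3.2) Estimate each $\mathbb EZ_l$ to error $\eta/(\ell+1)$ by Lemma 1, using the second-moment bound $20\sigma_l^2$.

(3.3) Output $\langle z,\hat b\rangle$ plus the sum of these estimates.

Every subroutine has a fixed time budget. Deferring measurements therefore turns Steps 2 and 3 into a unitary that accepts a superposition of targets.

### B. Error and complexity analysis

**Lemma 5.** For each fixed target, the output is within $6\eta$ of $\langle u,\mu\rangle$, except with negligible probability. The costs are those in Table II.

TABLE II. Costs of the procedure, up to logarithmic factors. Only Step 1 makes draws.

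| stage | probes and draws | other time |
|---|---|---|
| (1.1) | $R^2\approx\eta^{-4/3}$ | $R^3\approx\eta^{-2}$ |
| (1.2) | $R^{3/2}/\eta\approx\eta^{-2}$ | $\eta^{-2}$ |
| (1.3) | $mR\approx\eta^{-2}$ | $mR^2\approx\eta^{-8/3}$ |
| Step 2 | $R\approx\eta^{-2/3}$ | $R^{3/2}\approx\eta^{-1}$ |
| Step 3 | $\sqrt\lambda/\eta=\eta^{-2/3}$ | $\eta^{-1}$ |

*Proof.* In Step 2, let $\xi_t=\sum_{t'<t}L_{tt'}z_{t'}-h_t$. The first $t$ coordinates of $z$ exactly solve the first $t$ equations of $Lz=Vu+\xi$.

Suppose $|\xi_{t'}|\le R^{-1/2}$ for all $t'\le t$, and pad these errors with zeros to a vector $\xi'$. Then $(z_1,\dots,z_t)$ is a prefix of $b(u)+L^{-1}\xi'$, so its norm is at most 2. Lemma 3 therefore applies in round $t+1$. By induction, $\|\xi\|\le1$ and $\|z\|\le2$, and Lemma 4 applies. Each of the $R$ rounds takes time $\widetilde O(\sqrt R)$.

The list $Y$ is independent of $z$ and the landmarks. Bernstein's inequality for $\rho$ and for $\rho^2$ gives, except with negligible probability,
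$$|\mathbb E_Y\rho-\mathbb E_\pi\rho|\le\eta,\qquad \mathbb E_Y\rho^2\le8\lambda.\tag{3}$$
Here we used $\lambda\eta^{-2}\ge\max\{\eta^{-1},\lambda^{-1}\}$.

Each $g_l(y)$ has mean square error at most $2\sigma_l^2$. Together with Eq. (3), this gives $\mathbb EZ_l^2\le20\sigma_l^2$ for every $l$. The means telescope, so $\sum_l\mathbb EZ_l$ is within $2\eta$ of $\mathbb E_Y\rho$.

Finally,
$$\langle u,\mu\rangle=\langle z,b(\mu)\rangle+\mathbb E_\pi\rho .$$
The errors are $2\eta$ from $\hat b$, $\eta$ from Eq. (3), $2\eta$ from the last level and $\eta$ from stage (3.2).

Level $l$ makes $\widetilde O(\sigma_l/\eta)$ runs, each of time $\widetilde O(1/\sigma_l)$. Only level 0 makes probes. The costs of Step 1 follow directly from its description. ∎

*Proof of Theorem 1.* Write $K_{ij}=\langle\phi_i,\phi_j\rangle$ with $\|\phi_i\|\le1$. For (a), use uniform items $j\in[N]$, vectors $v_j=\omega_j\phi_j$, targets $\phi_i$ and $\eta=\epsilon/6$. Then $f(i)=\langle\phi_i,\mu\rangle$, and a probe costs $O(1)$ queries.

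For (b), put $s=\lceil\epsilon^{-2/7}\rceil$. A *block* $B$ is a list of $s$ independent uniform indices, and $\bar v_B$ is the average of their vectors. We have $\mathbb E\|\bar v_B-\mu\|\le s^{-1/2}$, and changing one index moves $\bar v_B$ by at most $2/s$. By McDiarmid's inequality, all but a negligible fraction $\delta$ of blocks satisfy
$$\|\bar v_B-\mu\|\le\tau/2,\qquad \tau=C\sqrt{\log(N/\epsilon)/s}.$$
Call these blocks typical. Sample a reference block $B_0$, which we may assume is typical, and write
$$f(i)=\langle\phi_i,\bar v_{B_0}\rangle+\tau\,\mathbb E_B\Big\langle\phi_i,\frac{\bar v_B-\bar v_{B_0}}{\tau}\Big\rangle.\tag{4}$$
Compute the first term with $O(s)$ queries. For the second, run the procedure with blocks as items, vectors $(\bar v_B-\bar v_{B_0})/\tau$ and $\eta=\epsilon/(12\tau)$.

These vectors have norm at most 1 for typical $B$, so Lemma 5 applies to the distribution conditioned on being typical. Conditioning changes Eq. (4) by $O(\delta)$. A draw from the conditioned distribution can be chosen within $O(\sqrt\delta)$ of the uniform draw in operator norm. Using uniform draws thus has a negligible effect.

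Now $\eta^{-1}=\widetilde O(\epsilon^{-6/7})$. A probe between a target and an item takes time $\widetilde O(s)$, and one between two items takes time $\widetilde O(s^2)$. By Table II, a call and the preprocessing take time
$$\widetilde O(s\eta^{-2/3}+\eta^{-1})=\widetilde O(\epsilon^{-6/7}),\qquad \widetilde O(s^2\eta^{-2}+\eta^{-8/3})=\widetilde O(\epsilon^{-16/7}),$$
respectively.

In both parts, the failure probability for each $i$ is negligible on average over tables. Markov's inequality and a union bound show that, with probability at least $0.99$, one table works for all $i$. ∎

*Proof of Theorem 2.* Use Eq. (1) with $\omega_j=1$. Then $K_{ii}=d(i,a)\le1$ and
$$\bar d(i)=d(i,a)-2f(i)+\bar d(a).$$
The last term does not depend on $i$. Theorem 1 and Lemma 2 give both medoid bounds.

To estimate all averages, let $Y$ be the whole data set. Then $O(NR)$ queries give all $b(v_j)$, as well as $b(\mu)$ and $\bar d(a)$ exactly. Stage (1.2) is unnecessary and Eq. (3) is automatic. Running Steps 2 and 3 for each point costs $\widetilde O(N\epsilon^{-2/3})$ queries in total. If $\epsilon^{-2/3}>N$, read the entire distance matrix instead. ∎

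### C. Centre update and relative error

**Corollary 1.** Let $d$ be as in Theorem 2, and let $\mathcal C_1,\dots,\mathcal C_k$ be the nonempty clusters induced by $k$ centres. At $\widetilde O(k^2)$ times either medoid cost in Theorem 2, one can find in every cluster a point minimizing $\frac1N\sum_{j\in\mathcal C_c}d(i,j)$ to within $\epsilon$.

*Proof.* Let $\omega$ be the indicator of $\mathcal C_c$, which costs $O(k)$ queries to evaluate. Up to a constant, the objective is $(|\mathcal C_c|/N)d(i,a)-2f(i)$. Estimate $|\mathcal C_c|/N$ once by Lemma 1. Give points outside the cluster a large value, and apply Theorem 1 and Lemma 2. Repeat for each cluster. ∎

For clusters of size $\Theta(N/k)$, as assumed in Refs. [3, 4], the error in the within-cluster average is $O(k\epsilon)$. For metrics, we can also remove the dependence on the range of the data.

**Corollary 2.** For any metric of negative type, $\widetilde O(\sqrt N\epsilon^{-2/3}+\epsilon^{-5/2})$ queries find, with bounded error, a point with $\bar d(i)\le(1+\epsilon)\min\bar d$.

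*Proof.* Choose $a$ uniformly and write $|j|=d(j,a)$. The triangle inequality gives $\mathbb E\bar d(a)\le2\min\bar d$, so $\bar d(a)\le20\min\bar d$ with probability at least $0.9$. Find $\max_j|j|$, which we may assume is nonzero. Since $\bar d(a)\ge\max_j|j|/N$, amplitude estimation with $\widetilde O(\sqrt N)$ queries lets us rescale so that $\bar d(a)\in[1/4,1/2]$. Additive error $O(\epsilon)$ now suffices.

The medoid satisfies $|i|\le\bar d(i)+\bar d(a)\le1$, so consider only targets with $|i|\le1$. For them $0\le K_{ij}\le1$. Discarding all $j$ with $|j|>1/\epsilon$ therefore changes $f(i)$ by at most $\epsilon$.

On the remaining points, put $\pi(j)=(1+|j|)/(NW)$ and $v_j=\phi_j/(1+|j|)$, where $W\in[1/2,3/2]$ normalizes $\pi$. Then $\|v_j\|\le1$, and the truncated sum equals $W\langle\phi_i,\mu\rangle$. Lemma 1 estimates $W$ with $\widetilde O(\epsilon^{-3/2})$ queries. A draw costs $\widetilde O(\epsilon^{-1/2})$ queries by rejection sampling with fixed-point amplification [20]. Apply Lemmas 5 and 2. ∎

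## IV. LOWER BOUND

We hide in each candidate medoid a Gaussian vector whose coordinate sum determines its average distance. Queries reveal coordinates of this vector, and also its inner products with the vectors of other candidates. We show that the latter save at most a logarithmic factor.

### A. Two lemmas on query algorithms

Let $\mathbf 1\in\mathbb R^r$ be the all-ones vector. Call a family of vectors *$t$-separated* if the span of any $2t$ of them is at distance at least $\sqrt{r/2}$ from $\mathbf 1$.

**Lemma 6.** Let $u=g+\sigma\mathbf 1/r$, where $g$ is a standard Gaussian vector in $\mathbf 1^\perp$. Suppose an oracle has $E$ entries, and entry $e$ is a measurable function of $\langle a_e,u\rangle$. Assume that $(a_e)$ is $t$-separated and $E^{2t}\le\exp(r/2)$. Then the acceptance probability $A(\sigma)$ of any $t$-query algorithm, averaged over $g$, satisfies $|A(\sigma)-A(0)|\le3|\sigma|$.

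*Proof.* See Appendix B. ∎

The *query weight* of a set of entries is the probability that the query register addresses that set, summed over all queries.

**Lemma 7.** Let $\mathcal Z_0,\mathcal Z_1$ be sets of inputs over a finite alphabet, all agreeing outside a set $\mathcal R$ of entries. Suppose an algorithm accepts with probability at most $1/100$ on $\mathcal Z_0$ and at least $2/3$ on $\mathcal Z_1$. Suppose also that its query weight on $\mathcal R$ is at most $q_b$ on every input in $\mathcal Z_b$. Then some algorithm distinguishes the two sets with error at most $1/3$ using $O(\sqrt{q_0q_1})$ queries, all to $\mathcal R$.

*Proof.* See Appendix C. ∎

### B. Hard instances

Let $N$ be large. Put $n=\lfloor N/4\rfloor$, $\Lambda=\ln N$, $\kappa=1/\Lambda$ and $\Delta=1/100$. Fix an integer $r$ with $\Lambda^2\le r\le n$. For $j\in[n]$, let
$$u_j=g_j+\sigma_j\mathbf 1/r,\qquad \sigma_j\in\{0,\Delta\},$$
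where the $g_j$ are independent standard Gaussian vectors in $\mathbf 1^\perp$.

Each point $p$ has a vector $\nu_p\in\mathbb R^r$ and a number $\beta_p$.

- There are $2n$ *candidates* $x_j^\pm$, with $\nu=\pm u_j/\sqrt r$ and $\beta=1/2$.
- The other points are *clients*, with $\beta=0$. Each basis vector $e_i$ is assigned to $\lfloor(N-2n)/r\rfloor$ clients. Leftover clients have $\nu=0$.

For $p\ne q$, put $G_{pq}=\beta_p\beta_q+\kappa\langle\nu_p,\nu_q\rangle$, except that $G_{pq}=1/4$ for each twin pair $x_j^+,x_j^-$. Clip these numbers to $[-1/2,1/2]$. Define
$$d(p,q)=F(G_{pq}),\qquad F(x)=\sqrt{(1-x)/2},$$
rounded to $\lceil3\log_2N\rceil$ binary places.

Let $\mathcal R_j$ be the set of at most $4N$ oracle entries involving $x_j^+$ or $x_j^-$. Once the other $u_l$ are fixed, each such entry is constant or is a function of a single form $\langle e_i,u_j\rangle$ or $\langle u_l,u_j\rangle$. No other entry depends on $u_j$.

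**Lemma 8.** There are numbers $d_0$ and $\gamma=\Theta(r^{-3/2}/\Lambda)$, depending only on $N$ and $r$, and an absolute constant $c>0$, with the following properties.

(i) On an event $\mathcal E$ of probability $1-o(1)$ that depends only on the $g_j$, every choice of the $\sigma_j$ gives a Euclidean metric of diameter at most 1. In it,
$$\bar d(x_j^\pm)=d_0\mp\gamma\sigma_j/\Delta+o(\gamma)\tag{5}$$
uniformly in $j$, and every client has average distance $d_0+\Omega(1)$.

(ii) Put $t=\lfloor cr/\Lambda\rfloor$. For fixed $j$ and $(\sigma_l)$, the family $\{e_i\}_{i\le r}\cup\{u_l\}_{l\ne j}$ is $t$-separated with probability $1-o(1)$. Also $(4N)^{2t}\le\exp(r/2)$.

*Proof.* See Appendix D. ∎

### C. Proof of Theorem 3

First let $\epsilon\le\Lambda^{-5}$. Take $r=\min\{n,\lfloor(c'/(\epsilon\Lambda))^{2/3}\rfloor\}$, with $c'$ small enough that $\gamma\ge3\epsilon$. Then $r\ge\Lambda^2$ for large $N$. Consider an algorithm making $T$ queries. On any input, its query weights on $\mathcal R_1,\dots,\mathcal R_n$ sum to at most $2T$.

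*Finding a medoid.* Set all $\sigma_l=0$, and choose $j$ uniformly. By Lemma 8 and Markov's inequality, the following hold together with probability at least $0.98$:

- the event $\mathcal E$ and the separation property for $j$;
- the query weight on $\mathcal R_j$ is at most $200T/n$;
- the algorithm outputs $x_j^+$ with probability at most $1/100$.

Fix $j$ and $(g_l)_{l\ne j}$ so that these hold for a set $\mathcal G$ of values of $g_j$ with probability at least $0.98$. Let $\mathcal Z_0$ and $\mathcal Z_1$ be the inputs with $g_j\in\mathcal G$ and with $\sigma_j=0$ and $\sigma_j=\Delta$, respectively.

By Lemma 8(i), $x_j^+$ is the only $\epsilon$-medoid on $\mathcal Z_1$. Regard the output $x_j^+$ as acceptance. Lemma 7, with $q_0=200T/n$ and $q_1=T$, gives a distinguisher with $O(T/\sqrt n)$ queries. Its average acceptance probability satisfies
$$A(\Delta)-A(0)\ge0.98\cdot\tfrac23-\big(\tfrac13+0.02\big)=0.3>3\Delta .$$
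By Lemma 6, it makes more than $t$ queries. Hence $T=\Omega(\sqrt N\,r/\Lambda)$.

*Estimating all averages.* By Eq. (5), estimates of $\bar d(x_j^+)$ and $\bar d(x_j^-)$ determine $\sigma_j$ on $\mathcal E$. After a constant number of repetitions, absorbed into $T$, each $\sigma_j$ is recovered with error probability at most $1/100$.

Choose the $\sigma_l$ and $j$ uniformly. The sum of the query weights on $\mathcal R_j$ for the two values of $\sigma_j$ has expectation at most $4T/n$. It is therefore at most $400T/n$ with probability at least $0.99$. Fix $j$ and $(g_l,\sigma_l)_{l\ne j}$ as before. Lemma 7 now gives a distinguisher with $O(T/n)$ queries, and Lemma 6 gives $T=\Omega(Nr/\Lambda)$.

*Larger errors.* For $\Lambda^{-5}<\epsilon\le1/20$, it suffices to prove the bounds $\Omega(\sqrt N)$ and $\Omega(N)$. For the first, hide one point at distance $3/4$ from all vertices of a regular unit simplex. Finding it is unstructured search. For the second, put $\lceil3N/4\rceil$ points at 0 on a line, and each remaining point at 0 or 1. The averages reveal these positions and hence their parity, which requires $\Omega(N)$ queries [21].

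All the metrics used are Euclidean with rational values. They are therefore Manhattan and rescaled Hamming metrics as well. ∎

## V. CONCLUSION

For distances of negative type, the optimal accuracy exponent of quantum medoid search with a distance oracle is $2/3$ when $N^{-3/8}\le\epsilon\le1/20$. This covers three of the four distances named in Ref. [4]. For the fourth, the Chebyshev distance, the exponent remains 1. The saving comes from positive semidefiniteness alone, so it extends to kernel density estimation and classification, and part of it survives when all arithmetic is counted.

Two questions remain open. For $\epsilon<N^{-3/8}$, preprocessing dominates our medoid algorithm, and we do not determine the query complexity in the range $N^{-3/2}<\epsilon<N^{-3/8}$. We also do not know whether the time exponent $6/7$ can be lowered towards $2/3$.

## Appendix A: Proof of Lemma 4

Put $\Sigma=\mathbb Ev_yv_y^T$ and $Q=V^TV+I$. For each landmark vector $v$, consider
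$$X=(\Sigma+\lambda I)^{-1/2}(vv^T+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$
These $R$ matrices are independent and positive semidefinite, with mean $I$ and norm at most $2/\lambda$. By the matrix Chernoff bound [22], their average is $\succeq I/2$ except with probability $N\exp(-R\lambda/16)$. In that case
$$\Sigma\preceq\tfrac2RV^TV+\lambda I\preceq\lambda Q.$$

We have $\rho(y)=\langle w,v_y\rangle$, where
$$w=u-V^T(VV^T+I)^{-1}(Vu+\xi)=Q^{-1}(u-V^T\xi).$$
The second equality uses $V^T(VV^T+I)^{-1}=Q^{-1}V^T$. Both $Q^{-1/2}$ and $Q^{-1/2}V^T$ are contractions, so
$$\mathbb E\rho^2=w^T\Sigma w\le\lambda\|Q^{-1/2}(u-V^T\xi)\|^2\le4\lambda .$$
Finally, $\|z\|\le\|b(u)\|+\|\xi\|\le2$, which gives $|\rho|\le3$. ∎

## Appendix B: Proof of Lemma 6

Expand the final state over the sequence of entries addressed by the $t$ queries. Each term is obtained from a unit vector by unitaries and projectors, so it has norm at most 1. The acceptance probability is therefore a sum of at most $E^{2t}$ functions $J(u)$ with $|J|\le1$. Each $J$ depends only on the projection $P_Wu$, where $W$ is spanned by at most $2t$ of the $a_e$.

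Fix one term. Put $p=\mathbf 1-P_W\mathbf 1$, so that $\langle p,\mathbf 1\rangle=\|p\|^2\ge r/2$. The vector $h=\mathbf 1-rp/\|p\|^2$ satisfies
$$h\perp\mathbf 1,\qquad P_Wh=P_W\mathbf 1,\qquad \|h\|^2=r^2/\|p\|^2-r\le r .$$
Thus $J$ cannot distinguish a shift along $\mathbf 1$ from the same shift along $h$. The latter stays inside $\mathbf 1^\perp$, where $g$ has a density. For real $\sigma$, a change of variables gives
$$\mathbb EJ\Big(g+\frac{\sigma\mathbf 1}r\Big)=\mathbb E\Big[J(g)\exp\Big(\frac{\sigma\langle h,g\rangle}r-\frac{\sigma^2\|h\|^2}{2r^2}\Big)\Big].$$
The right side is an entire function of $\sigma$. Its modulus is at most $\exp\big((\operatorname{Im}\sigma)^2\|h\|^2/(2r^2)\big)$. Summing the terms extends $A$ to an entire function with
$$|A(\sigma)|\le\exp\Big(\frac r2+\frac{(\operatorname{Im}\sigma)^2}{2r}\Big).$$

In particular, $|A|\le\exp(r)$ on the strip $|\operatorname{Im}\sigma|\le r$. On the real axis $|A|\le1$, since there it is a probability. Hadamard's three-lines theorem gives $|A(\sigma)|\le\exp|\operatorname{Im}\sigma|$ on the strip. Cauchy's estimate on circles of radius 1 then gives $|A'|\le\exp(1)<3$ on the real axis. ∎

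## Appendix C: Proof of Lemma 7

For a real matrix $\Gamma$ indexed by $\mathcal Z_0\times\mathcal Z_1$, let $\Gamma_e$ keep the entries $(x,y)$ with $x_e\ne y_e$ and set the others to zero. Put $M=\max_{e\in\mathcal R}\|\Gamma_e\|$. Over any finite alphabet, the bounded-error query complexity of distinguishing the two sets is $O(\max_\Gamma\|\Gamma\|/M)$, with a universal constant [18]. It remains to bound this ratio.

Choose unit vectors $\alpha,\alpha'$ with $\alpha^T\Gamma\alpha'=\|\Gamma\|$. Let $\psi^x_s$ be the state on input $x$ just before query $s+1$, with $\psi_T^x$ the final state. Put
$$S_s=\sum_{x,y}\Gamma_{xy}\alpha_x\alpha'_y\langle\psi_s^x,\psi_s^y\rangle .$$
For any matrix $H$ and vectors $p_x,p'_y$,
$$\Big|\sum_{x,y}H_{xy}\langle p_x,p'_y\rangle\Big|\le\|H\|\Big(\sum_x\|p_x\|^2\Big)^{1/2}\Big(\sum_y\|p'_y\|^2\Big)^{1/2}.\tag{C1}$$

Initially $S_0=\|\Gamma\|$. Splitting the final states into accepting and rejecting parts, Eq. (C1) gives
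$$|S_T|\le(1/10+1/\sqrt3)\|\Gamma\|<0.68\|\Gamma\|.$$

Let $\Pi_e$ project onto address $e$. A query changes $\langle\Pi_e\psi^x,\Pi_e\psi^y\rangle$ only when $x_e\ne y_e$. Applying Eq. (C1) before and after the query gives
$$|S_{s+1}-S_s|\le2M\sum_{e\in\mathcal R}\Big(\sum_x\alpha_x^2\|\Pi_e\psi_s^x\|^2\Big)^{1/2}\Big(\sum_y\alpha_y'^2\|\Pi_e\psi_s^y\|^2\Big)^{1/2}.$$
Sum over $s$, and apply Cauchy–Schwarz over the pairs $(s,e)$. This yields $0.32\|\Gamma\|\le2M\sqrt{q_0q_1}$. ∎

## Appendix D: Proof of Lemma 8

**Concentration.** Let $\mathcal E$ be the event that, for all $i$, all $j\ne l$ and a large constant $C$,
$$|g_{ji}|\le C\sqrt\Lambda,\qquad \big|\|g_j\|^2-r\big|\le C\sqrt{r\Lambda},$$
$$|\langle g_j,g_l\rangle|\le C\sqrt{r\Lambda},\qquad \Big|\sum_{l\ne j}\langle g_j,g_l\rangle^2-nr\Big|\le Cn\sqrt{r\Lambda}.$$
Given $g_j$, the last sum is distributed as $\|g_j\|^2\chi^2_{n-1}$. Since $\Lambda^2\le r\le n$, Gaussian and chi-square tail bounds give $\Pr[\mathcal E]=1-o(1)$.

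We have $u_{ji}=g_{ji}+\sigma_j/r$ and $\langle u_j,u_l\rangle=\langle g_j,g_l\rangle+\sigma_j\sigma_l/r$. On $\mathcal E$, the same four bounds therefore hold for the $u_j$, with a larger $C$. In particular $\|\nu_p\|^2\le2$, and no clipping occurs.

**The metric is Euclidean.** Put $G_{pp}=1$. Subtract from $G$ the positive semidefinite matrix with entries $\beta_p\beta_q+\kappa\langle\nu_p,\nu_q\rangle$. The remainder has diagonal entries at least $3/4-2\kappa$. Each of its rows has at most one other nonzero entry, of size at most $2\kappa$. Hence $G\succeq I/2$.

Rounding the distances changes the entries of $G=1-2d^2$ by $O(N^{-3})$, so the matrix stays positive definite. It is thus the Gram matrix of unit vectors, and $d$ is half their Euclidean distance.

**Average distances.** Let $\theta\ge1/4$ be the fraction of all points that are clients with $\nu\ne0$. Since $\sum_iu_{ji}=\sigma_j$, Taylor's theorem shows that their contribution to $\bar d(x_j^\pm)$ is
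$$\frac\theta r\sum_iF\Big(\pm\frac{\kappa u_{ji}}{\sqrt r}\Big)=\theta\Big[F(0)\pm\frac{F'(0)\kappa\sigma_j}{r^{3/2}}+\frac{F''(0)\kappa^2\|u_j\|^2}{2r^2}\Big]+O\Big(\frac{\kappa^3\Lambda^{3/2}}{r^{3/2}}\Big).$$
For each other twin pair, the linear terms cancel. These pairs together contribute
$$\frac{2(n-1)}NF(1/4)+\frac{F''(1/4)\kappa^2}{Nr^2}\sum_{l\ne j}\langle u_j,u_l\rangle^2+O\Big(\frac{\kappa^3\Lambda^{3/2}}{r^{3/2}}\Big).$$
The point's own twin and the leftover clients contribute constants.

Replacing $\|u_j\|^2$ by $r$, and the last sum by $nr$, costs $O(\kappa^2\sqrt\Lambda\,r^{-3/2})$. All errors, including rounding, are therefore $O(\Lambda^{-1/2}\kappa r^{-3/2})$. Since $F'(0)<0$, Eq. (5) follows with
$$\gamma=\theta|F'(0)|\kappa\Delta r^{-3/2}.$$
Here $d_0=\frac12[F(0)+F(1/4)]+o(1)$, while every client has average distance $F(0)+o(1)$. This proves (i).

**Separation.** Fix $I\subseteq[r]$ and $S\subseteq[n]\setminus\{j\}$ with $|I|+|S|\le2t$, and put $J=[r]\setminus I$. The distance from $\mathbf 1$ to the span of $\{e_i\}_{i\in I}\cup\{u_l\}_{l\in S}$ equals the distance from $\mathbf 1_J$ to the span of the restrictions $u_l|_J$. Write
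$$u_l|_J=\alpha_l\mathbf 1_J/\sqrt{|J|}+g'_l .$$
The $g'_l$ are independent standard Gaussian vectors in the $(|J|-1)$-dimensional subspace of $\mathbb R^J$ orthogonal to $\mathbf 1_J$. The $\alpha_l$ are independent Gaussian numbers whose absolute means and variances are at most 1.

An $a\times b$ standard Gaussian matrix has least singular value at least $\sqrt a-\sqrt b-x$, except with probability $\exp(-x^2/2)$ [23]. Since $t=o(r)$, the matrix with columns $g'_l$ has least singular value at least $\sqrt r/2$, except with probability $\exp(-\Omega(r))$. Gaussian concentration gives $\|\alpha\|\le\sqrt r/4$ with the same type of bound.

On these events, every vector in the span of the $u_l|_J$ has a component along $\mathbf 1_J$ at most half as long as its orthogonal component. The squared distance from $\mathbf 1_J$ to this span is then at least $\frac45|J|\ge r/2$.

There are at most $N^{2t}\le\exp(2cr)$ choices of $(I,S)$. For small $c$, a union bound proves separation, and $(4N)^{2t}\le\exp(r/2)$ also holds. ∎
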